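# Dependence on the cone of the error bound for a generalized linear complementarity problem with jointly diagonally dominant matrices

Claude

*Autonomous unpublished manuscript*

This paper asks what becomes of the Chen-Xiang error bound of a generalized linear complementarity problem when its two matrices are kept and its half-lines are replaced by arbitrary closed convex cones. The best $\ell_\infty$ error bound factor valid for all cones in all dimensions is given by semidefinite programs, and it can be infinite while the scalar factor $\beta$ is finite. We show that this cannot happen for jointly diagonally dominant matrices. For such matrices, with finite $\beta$ and largest diagonal entry one, the universal factor is at most $(8/\pi^2)\beta^2+12\beta$. It is also within a logarithm of the factor for planar cones and within an absolute constant of the factor for three-dimensional cones. The constant $8/\pi^2$ and the logarithm are optimal. For rational data in this class, one obtains a polynomial-time upper estimate of $\beta$ with a quadratic guarantee. If the unique games conjecture holds and P ≠ NP, no polynomial-time estimate has a smaller leading constant.

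**Keywords:** Complexity, convex cone, diagonal dominance, error bound, Gaussian rounding, linear complementarity problem, semidefinite program.

**AMS MSC 2020:** 15A60, 65F35, 68Q17, 90C22, 90C33.

**Table of contents**

1. Introduction
2. Background
3. Error bounds valid for all cones
4. Discussion

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $a,b\in\mathbb R^n$, the *generalized linear complementarity problem* (LCP) asks for $x\in\mathbb R^n$ such that

$$0\le (Ax+a)\perp(Bx+b)\ge0. \tag{1.1}$$

The standard LCP corresponds to $A=I$ and $a=0$. Set

$$\beta:=\sup\big\{\|((I-D)A+DB)^{-1}\|_\infty : D\text{ diagonal},\ 0\le D_{ii}\le1\big\}, \tag{1.2}$$

where a singular matrix contributes $+\infty$. Extending the work of Chen and Xiang [5], Dussault and Gilbert [6] show that $\beta$ is finite exactly when (1.1) has a unique solution $\bar x$ for every $(a,b)$, and that then $\|x-\bar x\|_\infty\le\beta\|\min(Ax+a,Bx+b)\|_\infty$. They prove that the supremum is attained with $D_{ii}\in\{0,1\}$, which gives $\beta$ by $2^n$ matrix inversions. They also raise the possibility of a faster computation for special classes of matrices.

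The same matrices define a complementarity problem when the unknowns $x_i$ are vectors or symmetric matrices. Let $x=(x_1,\dots,x_n)$, $a$ and $b$ lie in $(\mathbb R^m)^n$ and put $(Ax)_i:=\sum_jA_{ij}x_j$. For nonempty closed convex cones $K_i\subseteq\mathbb R^m$, with dual cones $K_i^+$ and projections $\Pi_{K_i}$, consider

$$K_i\ni(Ax+a)_i\perp(Bx+b)_i\in K_i^+,\qquad i\in[1:n]. \tag{1.3}$$

Its solutions are the zeros of the *natural residual*

$$r(x)_i:=(Ax+a)_i-\Pi_{K_i}\big((Ax+a)_i-(Bx+b)_i\big),$$

which is the componentwise minimum when $K_i=\mathbb R_+$. Denote by $\beta_m$ the smallest constant such that

$$\|x-\bar x\|_\infty\le\beta_m\|r(x)\|_\infty \tag{1.4}$$

for all cones $K_i\subseteq\mathbb R^m$, all $(a,b)$, all solutions $\bar x$ and all $x$, with $\beta_m=+\infty$ if there is none. Here $\|x\|_\infty$ is the largest Euclidean norm of a component $x_i$. We shall see that $\beta=\beta_1\le\beta_2\le\cdots$, and we call $\hat\beta:=\sup_m\beta_m$ the *universal factor*.

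Our question is the following: *how much of the scalar error bound survives a change of cone?*

In general nothing survives, even when $A$ and $B$ are both strictly diagonally dominant (section 4.1). We say that $A$ and $B$ are *jointly diagonally dominant* if their diagonals are positive and

$$\forall\,i:\quad\sum_{j\ne i}W_{ij}\le1,\qquad\text{where } W_{ij}:=\max\Big(\frac{|A_{ij}|}{A_{ii}},\frac{|B_{ij}|}{B_{ii}}\Big),\quad W_{ii}:=0. \tag{1.5}$$

For $A=I$, this is the usual weak row diagonal dominance of $B$. Let $\ell$ be the largest diagonal entry of $A$ and $B$, and define the condition numbers $\kappa_m:=\ell\beta_m$ and $\hat\kappa:=\ell\hat\beta$. Our main result, proposition 3.3, states that (1.5) and $\beta<\infty$ imply that $\hat\kappa$ is finite and

$$\hat\kappa\le\frac8{\pi^2}\,\kappa_1^2+12\,\kappa_1, \tag{1.6a}$$

$$\hat\kappa\le24\,\kappa_2\log(2\mathrm e\hat\kappa), \tag{1.6b}$$

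$$\hat\kappa\le69\,\kappa_3. \tag{1.6c}$$

None of these estimates depends on $n$ or on a margin of dominance. On the class (1.5), the constant $8/\pi^2$ and the logarithm cannot be improved.

This has a consequence for the scalar problem. Computing factors like $\beta$ is NP-hard in general, as Zamani and Hladík [18] show for absolute value equations. The available estimates for dominant matrices, due to Chen and Xiang [5] and to Zhang, Chen and Xiu [19] (see also [17; theorem 3.2]), use only the absolute values of the entries. They can be arbitrarily large while $\beta$ stays bounded. The factor $\hat\beta$ never exceeds the estimate based on $W$ (section 4.3), satisfies (1.6a), and can be approximated in polynomial time under the assumptions of (1.6). As far as we know, no efficiently computable estimate with a guarantee depending only on $\kappa_1$ was available on this class. If the unique games conjecture holds and P ≠ NP, the leading term of (1.6a) is the best possible for any polynomial-time estimate (proposition 4.3).

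Several of our tools are borrowed. That vector variables turn a combinatorial matrix condition into a semidefinite one is classical, both for diagonal stability [2] and for the structured singular value [1]; in the latter case the gap with the scalar condition is unbounded [16]. Error bounds for a fixed cone, under a uniform P-type property, can be found in [11]. We use the Gaussian rounding of Goemans and Williamson [7], in the higher-rank form of Briët, de Oliveira Filho and Vallentin [4]. Braverman and Minzer [3; lemma 2.2] showed that rounding to $\mathbb R^3$ loses only a constant factor in the uncut value of the Max-Cut relaxation. These works control a quadratic objective. Here one must control the residual of a linear system, which requires the rounding to be almost additive (lemma 2.3).

Section 2 gathers three lemmas. Section 3 gives exact expressions of $\beta_m$ and proves (1.6). Section 4 contains the examples, the optimality statements and the complexity results.

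### Notation

We write $[1:n]:=\{1,\dots,n\}$. The Euclidean norm and scalar product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. On $(\mathbb R^m)^n$, the norms $\|x\|_\infty:=\max_i|x_i|$ and $\|x\|_1:=\sum_i|x_i|$ are dual to each other. The set of symmetric matrices of order $m$ with eigenvalues in $[0,1]$ is $\mathcal D_m$. We set $\alpha_m:=1/\beta_m$ and $\hat\alpha:=1/\hat\beta$, with $1/\infty=0$ and $1/0=\infty$.

## 2 Background

This section presents an elementary description of $\mathcal D_m$ and two properties of Gaussian rounding.

### 2.1 Matrices between zero and the identity

**Lemma 2.1 (elementary)** *Let $p,q\in\mathbb R^m$. There is a $D\in\mathcal D_m$ with $q=D(p+q)$ if and only if $\langle p,q\rangle\ge0$.*

Proof. If $q=Dy$ with $y=p+q$, then $\langle p,q\rangle=y^{\mathsf T}(D-D^2)y\ge0$. Conversely, take $D=0$ if $q=0$, and $D=qq^{\mathsf T}/(|q|^2+\langle p,q\rangle)$ otherwise. □

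### 2.2 Gaussian rounding

Let $m\ge2$ and let $G$ be a $d\times m$ matrix with independent standard normal entries. Define

$$F(x):=|x|\,\frac{Gx}{|Gx|}\in\mathbb R^d,\qquad F(0):=0.$$

We apply $F$ to finitely many vectors, so it is almost surely well defined. It satisfies $|F(x)|=|x|$ and $F(tx)=tF(x)$ for all $t\in\mathbb R$. We use the following fact [7]: a random hyperplane through the origin, with a rotation invariant law, separates two vectors at angle $\theta$ with probability $\theta/\pi$.

**Lemma 2.2 (distances)** *For $x,z\in\mathbb R^m$, one has $\frac12|x-z|\le\mathbb E|F(x)-F(z)|\le2|x-z|$.*

Proof. One can assume that $s:=|x|\ge t:=|z|>0$. Let $\theta$ be the angle between $x$ and $z$ and put $\Delta(x,z):=s-t+t\theta$. The triangle inequality gives $|x-z|\le\Delta(x,z)$. Moreover,

$$|x-z|^2=(s-t)^2+4st\sin^2(\theta/2)\ge(s-t)^2+(2t\theta/\pi)^2,$$

so that $\Delta(x,z)\le(1+\pi^2/4)^{1/2}|x-z|\le2|x-z|$.

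Let $\tilde\theta$ be the angle between $Gx$ and $Gz$, and let $g\in\mathbb R^d$ be a standard normal vector independent of $G$. The probability that $\langle g,Gx\rangle\langle g,Gz\rangle<0$ is $\mathbb E\tilde\theta/\pi$. It is also $\theta/\pi$, since the law of $G^{\mathsf T}g$ is rotation invariant. Hence $\mathbb E\,\Delta(F(x),F(z))=\Delta(x,z)$. The result follows by comparing $\Delta$ with the distance, in $\mathbb R^m$ and in $\mathbb R^d$. □

The next lemma says that $F$ is almost additive on families for which the triangle inequality is almost an equality. It uses the following concave nondecreasing functions on $[0,2]$, which vanish at zero:

$$\varphi_1(\tau):=\tau+\frac{2\sqrt2}{\pi}\sqrt\tau,\qquad\varphi_2(\tau):=6\tau\log\frac{2\mathrm e}\tau,\qquad\varphi_3(\tau):=21\tau.$$

**Lemma 2.3 (almost additivity)** *Let $d\in\{1,2,3\}$ and let $u=\sum_lu_l$ be a finite sum in $\mathbb R^m$. Set $\sigma:=\sum_l|u_l|$, assumed positive, and $\delta:=\sigma-|u|$. Then*

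$$\mathbb E\Big|F(u)-\sum_lF(u_l)\Big|\le\sigma\,\varphi_d(\delta/\sigma).$$

Proof. 1) *Linearization.* Choose a unit vector $\xi$ with $u=|u|\xi$. Put $g:=G\xi$ and $\eta:=g/|g|$, and let $P_\perp$ be the orthogonal projector on $\eta^\perp$. The linear map

$$Jx:=\langle x,\xi\rangle\eta+P_\perp Gx/|g|$$

satisfies $Ju=F(u)$. Therefore $F(u)-\sum_lF(u_l)=\sum_l(Ju_l-F(u_l))$. We claim that, for a unit vector $h$ at angle $\theta$ from $\xi$ and $\tau:=1-\cos\theta$,

$$\mathbb E|F(h)-Jh|\le\varphi_d(\tau). \tag{2.1}$$

The values $\tau_l$ associated with the nonzero $u_l$ satisfy $\sum_l|u_l|\tau_l=\sigma-\langle u,\xi\rangle=\delta$. So the lemma follows from (2.1) and Jensen's inequality.

2) *Case $d=1$.* Here $Jh=(\cos\theta)\eta$, while $F(h)=-\eta$ with probability $\theta/\pi$ and $F(h)=\eta$ otherwise. The left-hand side of (2.1) is thus $\tau+(2\theta/\pi)\cos\theta$. One concludes by $\theta\cos\theta\le\sin\theta\le\sqrt{2\tau}$.

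3) *A deterministic estimate.* Put $y:=G(h-\xi)/|g|$, $\rho:=|\eta+y|$, $\lambda:=\langle y,\eta\rangle$ and $\nu:=F(h)=(\eta+y)/\rho$. One has $Jh=(1-\tau)\eta+P_\perp y$ and

$$\nu-\eta-P_\perp y=(1-\rho)\nu+\lambda\eta=(1+\lambda-\rho)\nu+\lambda(\eta-\nu).$$

The middle expression has norm at most $2|y|$. The last one has norm at most $\frac52|y|^2$, because $0\le\rho-1-\lambda\le|y|^2/2$ and $|\eta-\nu|\le2|y|$. Hence

$$|F(h)-Jh|\le\tau+\tfrac52\min(|y|,|y|^2). \tag{2.2}$$

4) *Cases $d=2$ and $d=3$.* Write $h=(\cos\theta)\xi+(\sin\theta)\zeta$ with a unit vector $\zeta\perp\xi$. Then $g':=G\zeta$ is standard normal and independent of $g$. By the Cauchy-Schwarz inequality and $\tau^2+\sin^2\theta=2\tau$,

$$|y|\le\tau+(\sin\theta)\frac{|g'|}{|g|}\le\sqrt{2\tau}\,Y,\qquad Y^2:=1+\frac{|g'|^2}{|g|^2}.$$

If $d=3$, then $\mathbb E|g|^{-2}=1$, so $\mathbb EY^2=4$ and (2.2) gives (2.1). If $d=2$, then $Y^{-2}$ is uniform on $[0,1]$, so

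$$\mathbb E\min(|y|,|y|^2)\le\int_0^{\tau/2}\sqrt{\frac{2\tau}s}\,\mathrm ds+\int_{\tau/2}^1\frac{2\tau}s\,\mathrm ds=2\tau\log\frac{2\mathrm e}\tau .$$

Again (2.2) gives (2.1). □

## 3 Error bounds valid for all cones

### 3.1 Exact expressions of the factors

No dominance is assumed in this section. For $D=(D_1,\dots,D_n)\in\mathcal D_m^n$, define the linear map $C_D$ on $(\mathbb R^m)^n$ by

$$(C_Dv)_i:=(I-D_i)(Av)_i+D_i(Bv)_i.$$

Call a pair $(v,w)$ *admissible* if

$$\forall\,i:\quad\big\langle(Av-w)_i,(Bv-w)_i\big\rangle\le0. \tag{3.1}$$

This means that $w_i$ lies in the ball with diameter $[(Av)_i,(Bv)_i]$. By lemma 2.1, applied with $p=(Bv-w)_i$ and $q=(w-Av)_i$, it also means that $w=C_Dv$ for some $D\in\mathcal D_m^n$.

**Proposition 3.1 (expressions of $\beta_m$)** *Let $A,B\in\mathbb R^{n\times n}$ and $m\ge1$.*

1) *One has*
$$\beta_m=\sup\{\|v\|_\infty:(v,w)\text{ admissible},\ \|w\|_\infty\le1\}=\sup_{D\in\mathcal D_m^n}\|C_D^{-1}\|_\infty. \tag{3.2}$$
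*In particular, $\beta_1=\beta$ and $\beta_m$ is nondecreasing in $m$.*

2) *With $p,q$ ranging over $(\mathbb R^m)^n$,*
$$\alpha_m=\min\big\{\|A^{\mathsf T}p+B^{\mathsf T}q\|_1:\ \|p+q\|_1=1,\ \langle p_i,q_i\rangle\ge0\text{ for all }i\big\}. \tag{3.3}$$

3) *One has $\hat\beta=\beta_{2n}$. Moreover, $\hat\beta^2$ is the largest, over $k\in[1:n]$, of the values of the semidefinite programs in $X\in\mathbb R^{2n\times2n}$*
$$\sup\big\{X_{kk}:\ X\succeq0,\ X_{n+i,n+i}\le1,\ (A,\,-I)_{i:}\,X\,(B,\,-I)_{i:}^{\mathsf T}\le0\text{ for all }i\big\}. \tag{3.4}$$

4) *If $\beta_m<\infty$, every problem (1.3) has a unique solution, and the last supremum in (3.2) is attained with orthogonal projectors $D_i$.*

Proof. 1) The second equality in (3.2) follows from the discussion above. For the first one, take two points $x,x'$ and set $v:=x-x'$ and $w:=r(x)-r(x')$. A projection $\Pi$ on a closed convex set satisfies

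$$\big\langle\Pi z-\Pi z',\,(z-\Pi z)-(z'-\Pi z')\big\rangle\ge0.$$

For $z=(Ax+a-Bx-b)_i$ and the analogous $z'$, this is (3.1). Hence $\beta_m$ is at most the supremum.

Conversely, let $(v,w)$ be admissible. Take $K_i:=\mathbb R_+(Av-w)_i$, $a:=0$ and $b:=w-Bv$. Then $b_i\in K_i^+$, so $\bar x=0$ is a solution, and $r(v)=Av-(Av-w)=w$. This gives the reverse inequality.

2) The adjoint of $C_D$ is $C_D^*y=A^{\mathsf T}p+B^{\mathsf T}q$, with $q_i=D_iy_i$ and $p=y-q$. The minimum of $\|C_D^*y\|_1$ on $\|y\|_1=1$ is $1/\|C_D^{-1}\|_\infty$, by duality of the norms. Minimize over the compact set $\mathcal D_m^n$ and use lemma 2.1.

3) The first supremum in (3.2) involves only the Gram matrix $X$ of $v_1,\dots,v_n,w_1,\dots,w_n$. Every positive semidefinite matrix of order $2n$ is a Gram matrix of vectors of $\mathbb R^{2n}$.

4) The proof of point 1 gives $\|x-x'\|_\infty\le\beta_m\|r(x)-r(x')\|_\infty$. So the continuous map $r$ is injective and has a closed range. Its range is open by invariance of domain, hence $r$ is a bijection.

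For the last claim, we adapt the rank-one argument of [18]. Let $D$ attain the supremum and let one eigenvalue $\lambda$ of one $D_i$ vary in $[0,1]$. Then $C_D$ moves in a direction of rank at most one, so its determinant and its adjugate are affine in $\lambda$. The determinant keeps its sign, so $C_D^{-1}$ is a convex combination of its values at $\lambda=0$ and $\lambda=1$. One of these two values is therefore also optimal. Repeat with each eigenvalue. □

The cones used in point 1 depend on $(v,w)$. The next proposition shows that one fixed cone is enough. Symmetric matrices carry the Frobenius norm.

**Proposition 3.2 (semidefinite cones)** *Suppose that $\beta_m<\infty$ and let every $K_i$ be the cone of positive semidefinite matrices of order $m+1$. Any error bound factor valid for all $(a,b)$ is then at least $\beta_m$. In particular, if $\hat\beta$ is finite, it is the best such factor for matrices of order $2n+1$.*

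Proof. Choose projectors $D_i$ and $w=C_Dv$ with $\|w\|_\infty=1$ and $\|v\|_\infty=\beta_m$. Then $p_i:=(Av-w)_i$ lies in the range of $D_i$ and $q_i:=(Bv-w)_i$ lies in its null space. Define

$$\iota(h):=\frac1{\sqrt2}\begin{pmatrix}0&h^{\mathsf T}\\h&0\end{pmatrix},\qquad E_i:=\begin{pmatrix}1&0\\0&D_i\end{pmatrix}.$$

The map $\iota$ is an isometry and $E_i\iota(h)E_i=\iota(D_ih)$.

For $t>0$, take $a_i:=|p_i|E_i$ and $b_i:=t(I-E_i)$, so that $\bar x=0$ is a solution. At $x_i:=\iota(v_i)$,

$$r(x)_i=\iota((Av)_i)+a_i-X_t,$$

where $X_t$ is the projection of $Z-t(I-E_i)$ on the cone and $Z:=a_i+\iota(p_i)-\iota(q_i)$.

Now $X_t$ minimizes $\frac12|X-Z|^2+t\langle I-E_i,X\rangle$ over $X\succeq0$. The penalty term is nonnegative on the cone and vanishes exactly on the face $\{X\succeq0:X=E_iXE_i\}$. So, as $t\to\infty$, $X_t$ converges to the projection of $Z$ on that face. This projection is $E_iZE_i=a_i+\iota(p_i)$, since that matrix is positive semidefinite. Therefore $r(x)_i\to\iota(w_i)$, while $\|x-\bar x\|_\infty=\beta_m$. □

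### 3.2 Dependence on the dimension

**Proposition 3.3 (validity of (1.6))** *Suppose that $A$ and $B$ satisfy (1.5) and that $\beta<\infty$. Then $\hat\beta<\infty$ and the inequalities (1.6) hold. In particular, (1.3) has a unique solution for all cones and all $(a,b)$.*

The proof starts from a solution to (3.3) in dimension $2n$. Joint dominance forces the terms in each component of $A^{\mathsf T}p+B^{\mathsf T}q$ to be almost aligned, on average. Lemma 2.3 then allows us to round the solution to dimension $d\le3$.

We first fix some notation. Let $\Lambda_A$ and $\Lambda_B$ be the diagonal parts of $A$ and $B$, and set

$$P:=I-\Lambda_A^{-1}A,\qquad Q:=I-\Lambda_B^{-1}B,\qquad R:=\tfrac12(P+Q),\qquad S:=\tfrac12(P-Q).$$

Then

$$|R_{ij}|+|S_{ij}|=\max(|P_{ij}|,|Q_{ij}|)=W_{ij}. \tag{3.5}$$

Proof of proposition 3.3. Dividing $A$ and $B$ by $\ell$ leaves the $\kappa_m$ unchanged, so we assume that $\ell=1$. Note that $\hat\alpha\le\alpha_1\le\|A\|_\infty\le2$.

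1) *Alignment.* Let $(p,q)$ solve (3.3) with $m=2n$, and put

$$x_i:=A_{ii}p_i+B_{ii}q_i,\qquad z_i:=A_{ii}p_i-B_{ii}q_i.$$

Since $\langle p_i,q_i\rangle\ge0$ and the diagonal entries lie in $(0,1]$, one has $|z_i|\le|x_i|\le|p_i+q_i|$. Hence $\mu:=\|x\|_1\le1$. A direct computation gives

$$(A^{\mathsf T}p+B^{\mathsf T}q)_j=x_j-u_j,\qquad u_j:=\sum_i(R_{ij}x_i+S_{ij}z_i), \tag{3.6}$$

so that $\|x-u\|_1=\hat\alpha$. Let $\sigma_j$ be the sum of the norms of the $2n$ terms defining $u_j$, and let $\delta_j:=\sigma_j-|u_j|$. Then

$$\sum_j\sigma_j\le\sum_i|x_i|\sum_jW_{ij}\le\mu\qquad[\text{(3.5) and (1.5)}], \tag{3.7a}$$

$$\sum_j\delta_j\le\|x\|_1-\|u\|_1\le\hat\alpha\qquad[\text{(3.7a) and (3.6)}]. \tag{3.7b}$$

2) *Rounding.* Let $d\in\{1,2,3\}$ and define in $\mathbb R^d$

$$\tilde p_i:=\frac{F(x_i)+F(z_i)}{2A_{ii}},\qquad\tilde q_i:=\frac{F(x_i)-F(z_i)}{2B_{ii}}.$$

Since $F$ preserves norms, $\langle\tilde p_i,\tilde q_i\rangle\ge0$. So (3.3) and homogeneity give

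$$\alpha_d\,\mathbb E\|\tilde p+\tilde q\|_1\le\mathbb E\|A^{\mathsf T}\tilde p+B^{\mathsf T}\tilde q\|_1. \tag{3.8}$$

The computation leading to (3.6) also yields

$$(A^{\mathsf T}\tilde p+B^{\mathsf T}\tilde q)_j=\big[F(x_j)-F(u_j)\big]+\Big[F(u_j)-\sum_i\big(F(R_{ij}x_i)+F(S_{ij}z_i)\big)\Big].$$

Apply lemma 2.2 to the first bracket and lemma 2.3 to the second one, which vanishes when $\sigma_j=0$. This gives

$$\mathbb E\|A^{\mathsf T}\tilde p+B^{\mathsf T}\tilde q\|_1\le2\hat\alpha+\sum_{j:\,\sigma_j>0}\sigma_j\,\varphi_d(\delta_j/\sigma_j). \tag{3.9}$$

Finally, lemma 2.2 applied to $x_i$ and $\mp z_i$ gives

$$\mathbb E|\tilde p_i|\ge\tfrac12|p_i|,\qquad\mathbb E|\tilde q_i|\ge\tfrac12|q_i|. \tag{3.10}$$

3) *Case $d=1$.* By (3.7) and the Cauchy-Schwarz inequality, the right-hand side of (3.9) is at most $3\hat\alpha+(2\sqrt2/\pi)\sqrt{\mu\hat\alpha}$.

The scalars $\tilde p_i$ and $\tilde q_i$ do not have opposite signs, so $A_{ii}|\tilde p_i|+B_{ii}|\tilde q_i|=|F(x_i)|=|x_i|$. Therefore

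$$\begin{aligned}\mathbb E|\tilde p_i+\tilde q_i|&=|x_i|+(1-A_{ii})\,\mathbb E|\tilde p_i|+(1-B_{ii})\,\mathbb E|\tilde q_i|\\&\ge|x_i|+\tfrac12|p_i+q_i-x_i|\qquad[\text{(3.10)}]\\&\ge\tfrac12\big(|x_i|+|p_i+q_i|\big).\end{aligned}$$

Summing over $i$ gives $\mathbb E\|\tilde p+\tilde q\|_1\ge(1+\mu)/2\ge\max(1/2,\sqrt\mu)$. Then (3.8) yields

$$\alpha_1\le6\hat\alpha+\frac{2\sqrt2}\pi\sqrt{\hat\alpha}.$$

Since $\alpha_1>0$, we get $\hat\alpha>0$. Multiplying by $\beta\hat\beta$,

$$\hat\beta\le6\beta+\frac{2\sqrt2}\pi\beta\sqrt{\hat\beta}\le6\beta+\frac4{\pi^2}\beta^2+\frac12\hat\beta,$$

which is (1.6a).

4) *Cases $d=2$ and $d=3$.* The function $\varphi_d$ is concave, nondecreasing and vanishes at zero. With (3.7) and $\mu\le1$, this bounds the sum in (3.9) by $\varphi_d(\hat\alpha)$.

Next, $\langle\tilde p_i,\tilde q_i\rangle\ge0$ implies $|\tilde p_i+\tilde q_i|\ge(|\tilde p_i|+|\tilde q_i|)/\sqrt2$. By (3.10), $\mathbb E\|\tilde p+\tilde q\|_1\ge1/(2\sqrt2)>1/3$. Hence

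$$\alpha_d\le6\hat\alpha+3\varphi_d(\hat\alpha).$$

For $d=3$, this is (1.6c). For $d=2$, it gives (1.6b), since $\log(2\mathrm e/\hat\alpha)\ge1$. □

With proposition 3.2, inequality (1.6c) shows that, under the same assumptions, semidefinite cones of order four are already within a factor 69 of the worst case.

## 4 Discussion

### 4.1 Two small examples

*The squaring already occurs for the standard LCP.* Let $n\ge2$, $A=I$ and $B=I-Z$, where $(Zv)_i=v_{i+1}$ for $i<n$ and $(Zv)_n=-v_1$. This pair satisfies (1.5). For a scalar $D$, one has $C_D=I-DZ$ and $(DZ)^n=-(\det D)I$. Thus

$$C_D^{-1}=(1+\det D)^{-1}\sum_{k=0}^{n-1}(DZ)^k,$$

and $\beta\le n$. In the plane, take $v_i:=(\cos(i\pi/n),\sin(i\pi/n))$ and $D_i:=v_iv_i^{\mathsf T}$. Then $C_Dv=(1-\cos(\pi/n))v$, so $\beta_2\ge2n^2/\pi^2$.

*Separate dominance is not enough.* Let $Z$ now be the cyclic permutation matrix of order 3, and take $A=I+\frac34Z$ and $B=A^{\mathsf T}$. Every scalar $C_D$ is diagonally dominant with margin $1/4$, so $\beta\le4$. Identify $\mathbb R^2$ with $\mathbb C$ and take $v_k:=\zeta^k$, where $\zeta$ is a primitive cube root of unity. Then

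$$\langle(Av)_k,(Bv)_k\rangle=\operatorname{Re}\big[(1+\tfrac34\zeta)^2\big]=-\tfrac1{32}.$$

So $(v,0)$ is admissible and $\beta_2=\infty$.

### 4.2 Optimality of the estimates

The remaining examples all come from one construction. For a real matrix $H$, set

$$c_m(H):=\max\{\|Hf\|_1:\ f_k\in\mathbb R^m,\ |f_k|\le1\text{ for all }k\}.$$

By convexity, the maximum is attained with unit vectors $f_k$. Encoding $c_1$ in a nonsingularity problem goes back to Poljak and Rohn [14]. The point here is to do it with dominant matrices, and in all dimensions at once.

**Lemma 4.1 (pairs with prescribed factors)** *Let $H\neq0$ satisfy $\gamma:=\sum_{i,k}|H_{ik}|\le1$. There is a pair $(A,B)$ with unit diagonals, for which all the row sums of $W$ equal $\gamma$, such that*

$$\forall\,m\ge1:\quad\frac1{1-c_m(H)}\le\beta_m\le1+\frac1{1-c_m(H)}.$$

*If $H$ is rational, this pair is computable in polynomial time.*

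Proof. Delete the zero rows of $H$ and put $\omega_i:=\|H_{i:}\|_1/\gamma$, so that $\sum_i\omega_i=1$. Index the unknowns by triples $(j,i,\epsilon)$, where $j$ is a column of $H$, $i$ is a row and $\epsilon=\pm1$. Define

$$\bar v_{k,\epsilon}:=\sum_i\omega_iv_{k,i,\epsilon},\qquad(Nv)_{j,i,\epsilon}:=\frac1{\omega_i}\sum_kH_{ik}\bar v_{k,-\epsilon}.$$

The matrix $N$ has zero diagonal and absolute row sums $\gamma$. Take $A:=I-N$ and $B:=I+N$. Then (3.1) reads

$$|(v-w)_{j,i,\epsilon}|\le|(Nv)_{j,i,\epsilon}|. \tag{4.1}$$

Write $c:=c_m(H)$. Suppose that (4.1) holds with $\|w\|_\infty\le1$, and let $s:=\|\bar v\|_\infty$. Averaging (4.1) with the weights $\omega_i$ gives $s\le1+cs$. Using (4.1) once more gives $\|v\|_\infty\le1+s$. The upper bound follows.

For the lower bound, take unit vectors $f_k$ with $\|Hf\|_1=c$, and set

$$w_{j,i,\epsilon}:=(1-c)f_j,\qquad v_{j,i,\epsilon}:=\big(1-c+|(Hf)_i|/\omega_i\big)f_j.$$

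Then $\bar v_{j,\epsilon}=f_j$, so (4.1) holds with equality. Moreover $\|v\|_\infty\ge1$ and $\|w\|_\infty=1-c$. □

**Proposition 4.2 (optimality of (1.6a) and (1.6b))** *Among the pairs satisfying (1.5) and $\beta<\infty$, there are*

1) *pairs with arbitrarily large $\kappa_1$ such that $\kappa_2\ge(8/\pi^2)(\kappa_1-1)^2$,*

2) *pairs with arbitrarily large $\hat\kappa$ such that $\hat\kappa\ge c_0\,\kappa_2\log(2\mathrm e\hat\kappa)$, where $c_0>0$ is an absolute constant.*

Proof. 1) Let $t\ge3$ be odd and $(Hf)_i:=(f_i-f_{i+1})/(2t)$, with indices modulo $t$. A cut of an odd cycle misses at least one edge, and can miss only one, so $c_1(H)=1-1/t$. The planar unit vectors $f_k$ with polar angles $k\pi(t-1)/t$ give $c_2(H)\ge\cos(\pi/(2t))$. By lemma 4.1, $t\le\kappa_1\le t+1$ and $\kappa_2\ge8t^2/\pi^2$.

2) We use boundary conditions that force a planar field to have a vortex. The energy estimate below is a discrete form of the well-known lower bounds of Jerrard [9] and Sandier [15].

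*The matrix.* Consider the square grid on $[-2t,2t]^2\cap\mathbb Z^2$, with edge set $\mathcal E$, for a large integer $t$. Let $p^\circ$ be the point of the *inner square* $[-t,t]^2$ closest to $p$. A *field* is a map $f$ on the grid such that $f(p)=f(p^\circ)$ everywhere and $f(-p)=-f(p)$ on the boundary of the inner square. It is determined by its free values: one for each interior point of the inner square, and one for each antipodal pair of boundary points.

Let $H$ map the free values to $(f(p)+f(p'))/(2|\mathcal E|)$, for $\{p,p'\}\in\mathcal E$. Then $\sum|H_{ik}|\le1$. For a field of unit vectors, let $\theta_e\in[0,\pi]$ be the angle between its values at the ends of $e\in\mathcal E$, and call $\mathcal I(f):=\sum_e\theta_e^2$ its *energy*. One has

$$1-\|Hf\|_1=\frac1{|\mathcal E|}\sum_e\big(1-\cos(\theta_e/2)\big)\in\Big[\frac{\mathcal I(f)}{\pi^2|\mathcal E|},\frac{\mathcal I(f)}{8|\mathcal E|}\Big]. \tag{4.2}$$

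*Dimension three.* The vector $(p^\circ,\,t-\|p^\circ\|_\infty)\in\mathbb R^3$ has norm at least $t/2$ and changes by at most $\sqrt2$ along an edge. Normalizing it gives a field with $\theta_e=O(1/t)$, hence of bounded energy. By (4.2) and lemma 4.1, $\kappa_3$ is at least of order $t^2$.

*Dimension two.* We show that every planar unit field has an energy $\mathcal I$ at least of order $\log t$. By density, one can assume that every $\theta_e<\pi$. Each oriented edge then carries a signed angle in $(-\pi,\pi)$. The *circulation* along a cycle, which is the sum of these angles, is a multiple of $2\pi$.

Call *vortex* a unit cell with nonzero circulation. Cells outside the inner square are not vortices. The two halves of the boundary of the inner square contribute the same odd multiple of $\pi$, so the total circulation of the vortices is nonzero. Each vortex has an edge with $\theta_e\ge\pi/2$, so there are at most $8\mathcal I/\pi^2\le\mathcal I$ vortices.

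Use the $\ell_\infty$ distance in the plane, and let $X_0$ be the set of vortex centers. For $s\ge1$, let $X_s$ be a maximal subset of $X_{s-1}$ with mutual distances at least $4^s$. Every point of $X_0$ is within $\frac43 4^s$ of $X_s$. Let $T$ be the number of even $s\ge0$ with $8\cdot4^s\le t$. All but at most $\mathcal I$ of them satisfy $X_{s+2}=X_s$.

Fix such an $s$ and put $h:=4^s$. The points of $X_s$ are at least $16h$ apart, and each vortex is within $\frac43h$ of one of them. One of the resulting clusters, with center $z\in X_s$, has nonzero total circulation. For each integer $j$ with $2h\le j<8h$, the grid cycle at distance $j+\frac12$ from $z$ encloses this cluster and no other vortex. It has fewer than $64h$ edges, so its energy is at least $4\pi^2/(64h)$ by the Cauchy-Schwarz inequality. These $6h$ disjoint cycles carry an energy larger than 3.

The points of these cycles are at a distance from $X_0$ lying in $(\frac23h,8h)$, and these intervals are disjoint for distinct even $s$. Hence $\mathcal I\ge3(T-\mathcal I)$, that is, $\mathcal I\ge3T/4$. Since $T$ is of order $\log t$, (4.2) and lemma 4.1 give $\kappa_2=O(t^2/\log t)$.

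The claim follows, because $\hat\kappa\ge\kappa_3$ and $\kappa\mapsto\kappa/\log(2\mathrm e\kappa)$ is increasing for $\kappa\ge1$. □

### 4.3 Comparison with the known estimates

Suppose that $A$ and $B$ have positive diagonals and that the spectral radius of $W$ is less than one. Put $\lambda_i:=1/\min(A_{ii},B_{ii})$. The estimate of [5, 19, 17] is $\beta\le\|(I-W)^{-1}\lambda\|_\infty$. In fact,

$$\beta\le\hat\beta\le\|(I-W)^{-1}\lambda\|_\infty. \tag{4.3}$$

Indeed, dividing (3.1) by $A_{ii}B_{ii}$ shows that $v_i$ lies in the ball whose diameter has the endpoints $(Pv)_i+w_i/A_{ii}$ and $(Qv)_i+w_i/B_{ii}$. Adding the norm of the center and the radius, and using (3.5), we get $|v_i|\le\sum_jW_{ij}|v_j|+\lambda_i|w_i|$. Since $(I-W)^{-1}\ge0$, (4.3) follows.

The last inequality in (4.3) can be arbitrarily loose. Take the matrix $H$ of the odd cycle with $t=3$ and multiply it by $\gamma\in(0,1)$. The pair of lemma 4.1 has $\beta\le4$, so $\hat\beta<61$ by (1.6a). The right-hand side of (4.3) is $1/(1-\gamma)$.

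### 4.4 Complexity issues

**Proposition 4.3 (the best polynomial-time estimate)** *Consider rational pairs $(A,B)$ satisfying (1.5) and $\beta<\infty$.*

1) *For $\varepsilon\in(0,1)$, a number $\bar\beta\in[\hat\beta,(1+\varepsilon)\hat\beta]$ can be computed in time polynomial in the data bitlength and $\log(1/\varepsilon)$. In particular, one can compute in polynomial time a number $\bar\beta\ge\beta$ with $\ell\bar\beta\le(8/\pi^2)\kappa_1^2+14\kappa_1$.*

2) *Suppose that the unique games conjecture holds and that P ≠ NP. Let $c<8/\pi^2$ and $C$ be constants. No polynomial-time algorithm returns a number $\bar\beta$ with $\beta\le\bar\beta\le c\beta^2+C\beta$ on all these pairs, even if the diagonals are unit and the inequalities (1.5) are strict.*

A proof of the unique games conjecture has been posted in [13]; with it, point 2 needs only P ≠ NP.

The proof of point 2 uses the Max-Cut reduction of Khot, Kindler, Mossel and O'Donnell [10; section 8], whose analysis relies on [12]. We recall its properties. Fix a rational $\rho\in(0,1)$ and $\eta>0$. From an instance of a suitable gap version of unique games, with alphabet size $k$, it builds in polynomial time a rational quadratic form $\Phi$. The variables of $\Phi$ are the values of a finite family $f=(f_w)$ of functions on $\{\pm1\}^k$, and the associated cut value is $(1+\Phi(f))/2$. The form is an average of products $-f_w(x)f_{w'}(x')$, and it can also be written

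$$\Phi(f)=-\mathbb E_v\sum_{U\subseteq[1:k]}(-\rho)^{|U|}\,\hat g_v(U)^2. \tag{4.4}$$

Here $v$ is a random vertex of the instance, $g_v$ is an average of functions $f_w$ composed with coordinate permutations, and the $\hat g_v(U)$ are its Fourier coefficients. The following holds.

- On a yes-instance, $\Phi(f)\ge\rho-\eta$ for some family of coordinate functions.
- On a no-instance, $\Phi(f)\le\frac2\pi\arcsin\rho+\eta$ for every $\{\pm1\}$-valued family.

Proof of proposition 4.3. 1) By [6; section 4.4], $\log\beta$ is polynomially bounded in the bitlength. By (1.6a), so is $\log\hat\beta$.

In (3.4), replace the right-hand side $0$ of the last constraints by $\varepsilon'^2$, where $\varepsilon':=\varepsilon/2$. A vector $w_i$ satisfying the relaxed constraint is within $\varepsilon'$ of the ball described after (3.1). So every feasible $v$ satisfies $\|v\|_\infty\le(1+\varepsilon')\hat\beta$, and the largest of the $n$ relaxed values lies in $[\hat\beta^2,(1+\varepsilon')^2\hat\beta^2]$.

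The relaxed feasible set is thus contained in a ball whose radius has polynomial bitlength. It also contains such a ball, centered at a small multiple of the identity. The ellipsoid method [8] therefore approximates its value to any absolute accuracy in polynomial time. This gives the required relative accuracy, because $\hat\beta\ge1/(2\ell)$.

For the last claim, use the a priori bound on $\hat\kappa$ to choose $\varepsilon\le1/\hat\kappa$. Then $\ell\bar\beta\le\hat\kappa+1\le\hat\kappa+2\kappa_1$.

2) Restrict $\Phi$ to families of odd functions, which include the coordinate functions. Such a family is described by a vector $\phi$ with one entry for each $w$ and each pair $\pm x$, and $\Phi(f)=\phi^{\mathsf T}H\phi$ for a symmetric matrix $H$. Since $\Phi$ is an average of signed products, $\sum|H_{ij}|\le1$. Only the sets $U$ of odd size remain in (4.4), so $H\succeq0$. By the Cauchy-Schwarz inequality for $H$, with $\phi$ and $\phi'$ ranging over sign vectors,

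$$c_1(H)=\max_{\phi,\phi'}\phi'^{\mathsf T}H\phi=\max_\phi\phi^{\mathsf T}H\phi.$$

The case $H=0$ is a no-instance. Otherwise, apply lemma 4.1 to $(1-\eta)H$. The resulting pair has unit diagonals, satisfies (1.5) strictly, and has a finite $\beta$.

Write $\rho=\cos\theta$ and take a rational $\eta\in(0,\theta^3]$. As $\theta\to0$, one has

$$\beta\ge\frac1{1-\rho+2\eta}=\frac{2+o(1)}{\theta^2}\qquad\text{on yes-instances},$$

$$\beta\le1+\frac1{2\theta/\pi-\eta}=\frac{\pi/2+o(1)}{\theta}\qquad\text{on no-instances}.$$

One can assume that $c$ and $C$ are nonnegative. On no-instances, the algorithm would then return at most $(c\pi^2/4+o(1))/\theta^2$. Since $c\pi^2/4<2$, it would distinguish the two cases for a fixed small $\theta$. □

The optimality of $8/\pi^2$ in propositions 4.2 and 4.3 concerns the whole class (1.5). For the subclass $A=I$, section 4.1 shows that the exponent 2 in (1.6a) is still needed, but we claim neither the best constant nor a hardness result there. We have not tried to optimize the constants 12, 24 and 69.
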